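\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\title{How many bias terms can be removed from estimators of the extremal index?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Ind}[1]{\mathbf{1}\{#1\}}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\refitem}{\par\noindent\hangafter=1 \hangindent=1.3em }

\begin{document}
\maketitle

\begin{abstract}
Drees (2011) removed one bias term, a power of the standardized threshold with unknown exponent, from estimators of the extremal index without changing the order of the random error. We consider $K$ such terms, where $K$ may grow with the sample size $n$. For $m$-dependent time series, exponents not smaller than $\delta>0$ and coefficients with bounded absolute sum, we determine the minimax risk up to a factor $O(\sqrt{\log n})$, uniformly in $K$. If the expansion holds on a fixed range of high thresholds and $K\sim\kappa\log n$, the risk is $n^{-\gamma+o(1)}$, where $\gamma$ solves an explicit equation in theta functions with nome $\exp(-4\pi^2\kappa)$. One can adapt to $K$ or to $\delta$ without changing $\gamma$, but in general not to both.
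\end{abstract}

\section{Introduction}

High water levels, heat and financial losses tend to persist for several days. The most common summary of this clustering is the extremal index $\theta$, whose reciprocal is the mean size of a cluster of exceedances in the limit of infinitely high thresholds. Data are available only at finite thresholds, where the mean cluster size can be quite different. Estimating $\theta$ is therefore an extrapolation problem, and its difficulty depends on what is known about the way the limit is approached.

Let $X_1,\ldots,X_n$ be observations from a stationary time series with continuous marginal distribution function $F$. Let $v$ be the largest exceedance probability that is used, and put $k:=nv$. The blocks estimator with block length $r$, studied by Hsing (1993) and Weissman and Novak (1998), estimates
\[
 \theta_{n,t}:=\frac{P\{\max_{1\le i\le r}X_i>F^\leftarrow(1-vt)\}}{rvt},\qquad 0<t\le1 .
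\]
Drees (2011) assumed that
\begin{equation}\label{eq:oneterm}
 \theta_{n,t}=\theta_n+c_nt^{\delta}+R_n(t)
\end{equation}
with an unknown $\delta>0$, a dominating bias $|c_n|\gg k^{-1/2}$ and a negligible remainder. Under mixing and regularity conditions, his Theorem 3.5 shows that a non-linear combination of blocks estimators for different thresholds estimates $\theta_n$ with an error of order $k^{-1/2}$. Thus one power of unknown order can be removed at the cost of a constant factor.

The simplest of his combinations is Aitken's $\Delta^2$ formula. In the absence of noise, its generalization by Shanks (1955) removes any finite number of powers. We ask how far the statistical result extends: what is the best possible error if the bias is a sum
\begin{equation}\label{eq:Kterms}
 \sum_{j=1}^Kc_jt^{\delta_j},\qquad \delta_j\ge\delta,\qquad \sum_{j=1}^K|c_j|\le c,
\end{equation}
with unknown coefficients and exponents, and $K$ is allowed to grow?

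We answer this question for $m$-dependent series. We impose \eqref{eq:Kterms} on the bias of the runs estimator, so that the constant term is the extremal index itself. If $v$ is below a constant depending on $m$, $c\le1$ and $L:=\log(c^2k)\ge4$, the minimax root mean squared error lies between constant multiples of
\[
 \frac{M}{\sqrt k}\quad\text{and}\quad\frac{M\sqrt{1+\log M}}{\sqrt k},
 \qquad\text{where}\quad M=(c^2k)^{1/2-\gamma(K/L,\,\delta)} .
\]
The constants depend only on $m$ and $\delta$. The exponent $\gamma=\gamma(\kappa,\delta)$ is the unique solution in $(0,1/2)$ of
\begin{equation}\label{eq:theta}
 (1+2\delta)\,\frac{\Theta_2(\pi\gamma,q)}{\Theta_2(0,q)}=\frac{\Theta_3(\pi\gamma,q)}{\Theta_3(0,q)},
 \qquad q=e^{-4\pi^2\kappa},
\end{equation}
with Jacobi's functions $\Theta_2(x,q)=\sum_{j\in\Z}q^{(j+1/2)^2}\cos((2j+1)x)$ and $\Theta_3(x,q)=\sum_{j\in\Z}q^{j^2}\cos(2jx)$. The lower bound applies to all estimators. In particular, for fixed $\delta$ and $L\to\infty$, the order $k^{-1/2}$ can be kept if and only if $K$ is bounded, and the loss is $(c^2k)^{o(1)}$ if and only if $K=o(L)$.

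A second limitation appears when $K$ is of order $\log n$. The estimator of Drees needs no information about $\delta$. In our model, too, ignorance of $\delta$ alone or of $K$ alone does not change the exponent. Ignorance of both can cost a power of $n$.

Other bias reductions for the extremal index were proposed by Gomes et al.\ (2008), Robert et al.\ (2009) and Berghaus and B\"ucher (2018), and Sun and Samorodnitsky (2019) combined several thresholds. These papers analyze particular estimators. Lower bounds have mainly been studied for the tail index of independent observations; see Hall and Welsh (1984) and Drees (2001). The closest result of this kind is due to Zhou (2026). For a fixed number of bias terms whose exponents are multiples of one unknown number, Zhou bounds the length of confidence intervals from below by a M\"untz product, which diverges with the number of terms.

Both ends of the curve \eqref{eq:theta} have known relatives. For fixed $K$, the factor $M$ tends to $(1+1/\delta)^{2K}$. This is again a M\"untz product (Borwein and Erd\'elyi, 1995), and for $K=1$ it is familiar from tail index estimation (Feuerverger and Hall, 1999). As $\kappa\to\infty$, the number $1-2\gamma$ tends to $(2/\pi)\arcsin(1/(1+2\delta))$. Brown and Grabovsky (2024) found an exponent of this form for the extrapolation of completely monotone functions; see also Demanet and Townsend (2019). Our contribution is the passage between these ends. There the bound on the number of terms and the bound on the coefficients both matter, and the least favorable exponents have to be found. To the best of our knowledge, this problem has not been solved before, even for deterministic errors.

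Section \ref{sect:power} solves the deterministic problem. Section \ref{sect:main} contains the risk bounds and the results on adaptation. The proofs are given in Section \ref{sect:proofs}.

\section{The constant term of a power sum}\label{sect:power}

The difference of two curves with $K$ terms each has up to $N=2K$ terms. We therefore need to know how large the constant term of
\begin{equation}\label{eq:psi}
 \psi(t)=\psi(0)+\sum_{j=1}^Nc_jt^{\delta_j},\qquad \delta_j\ge\delta,
\end{equation}
can be if $\psi$ is small in one of the norms
\[
 \|\psi\|_\eta:=\Big(\int_0^1\psi^2(t)\,t^\eta\,dt\Big)^{1/2}.
\]
Put $a:=1+2\delta$, and for $b>a$ let
\[
 \Delta(x):=\big((a^2-x^2)(1-x^2/b^2)\big)^{1/2},\qquad
 I:=\int_0^a\frac{dx}{\Delta(x)},\qquad J:=\int_a^b\frac{dx}{|\Delta(x)|}.
\]
Then $I$ and $J$ are the complete elliptic integral of the first kind with modulus $a/b$ and its complementary integral. The ratio $J/I$ increases continuously from $0$ to $\infty$ as $b$ runs through $(a,\infty)$. For $\kappa>0$ we define $b=b(\kappa,\delta)$ by
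\begin{equation}\label{eq:b}
 \frac{J}{\pi I}=4\kappa,
\end{equation}
and we set
\begin{equation}\label{eq:omega}
 \omega(\kappa,\delta):=\frac1I\int_0^1\frac{dx}{\Delta(x)}\in(0,1),\qquad
 \gamma(\kappa,\delta):=\frac{1-\omega(\kappa,\delta)}2 .
\end{equation}

\begin{theorem}\label{theo:power}
Let $N\in\N$, $\delta>0$, $\lambda\ge2$ and $M:=\exp\big(\lambda\,\omega(N/(4\lambda),\delta)\big)$.
\begin{enumerate}
\item[(i)] For every function \eqref{eq:psi} and all $0\le\eta\le1/(1+\log M)$,
\[
 |\psi(0)|\le 9M\Big(\|\psi\|_\eta+e^{-\lambda}\sum_{j=1}^N|c_j|\Big).
\]
\item[(ii)] There is a function \eqref{eq:psi}, with coefficients $c_j$ of alternating sign, such that
\[
 \|\psi\|_0\le2e^{-\lambda},\qquad \sum_{j=1}^N|c_j|\le\frac a{a^2-1},\qquad
 \frac12Me^{-\lambda}\le\psi(0)\le\frac12 .
\]
\end{enumerate}
\end{theorem}

Hence $M$ is the best factor in (i) up to a constant that depends only on $\delta$, for all $N$ and $\lambda$. In (ii), the numbers $1+2\delta_j$ are quantiles of the distribution on $[a,b]$ with density proportional to $1/|\Delta|$. These are the nodes of Zolotarev's extremal rational function for that interval (Akhiezer, 1990; Beckermann and Townsend, 2017). In our problem the interval is not given, since the exponents may lie anywhere in $[\delta,\infty)$. Part (i) shows that no configuration is substantially worse than the one selected by \eqref{eq:b}.

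\begin{proposition}\label{prop:gamma}
Fix $\delta>0$.
\begin{enumerate}
\item[(i)] As a function of $\kappa$, $\omega(\kappa,\delta)$ is continuous and strictly increasing, and $\omega(\kappa,\delta)/\kappa$ is strictly decreasing.
\item[(ii)] $\gamma(\kappa,\delta)$ is the unique solution of \eqref{eq:theta} in $(0,1/2)$.
\item[(iii)] One has
\begin{align*}
 \gamma(\kappa,\delta)&=\frac12-2\kappa\log\Big(1+\frac1\delta\Big)+O\big(\kappa e^{-1/(4\kappa)}\big),&&\kappa\to0,\\
 \gamma(\kappa,\delta)&=\frac1\pi\arccos\frac1{1+2\delta}+O\big(e^{-4\pi^2\kappa}\big),&&\kappa\to\infty .
\end{align*}
\end{enumerate}
\end{proposition}

We extend $\gamma$ and $\omega$ to $\kappa\in[0,\infty]$ by continuity.

\section{Limits of bias correction}\label{sect:main}

Fix $m\in\N$. Let $(X_i)_{i\in\Z}$ be stationary and $m$-dependent with continuous marginal distribution function $F$, and put $U_i:=1-F(X_i)$. The runs estimator with run length $m$ estimates
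\[
 \vartheta(u):=\frac1u\,P\Big\{U_0\le u<\min_{1\le i\le m}U_i\Big\}.
\]
If $\vartheta(u)$ converges as $u\downarrow0$, the limit is the extremal index $\theta$ (Newell, 1964). Even for $m=1$, the curve $\vartheta$ can contain any number of unrelated powers.

\begin{example}
Let $E_i$ be independent standard exponential variables. Independently of them, let $D_i$ be independent variables that take the values $\delta_1,\ldots,\delta_K\in[1/2,1)$ with probabilities $\pi_1,\ldots,\pi_K$. The series
\[
 X_i:=\min\big(E_i/D_i,\;E_{i-1}/(1-D_i)\big)
\]
is $1$-dependent with standard exponential margins. Since $D_0\ge1-D_1$, the conditional probability of $\{X_0>x,X_1>x\}$ given $D_0,D_1$ is $e^{-(1+D_1)x}$. Hence $\vartheta(u)=1-\sum_{j=1}^K\pi_ju^{\delta_j}$. Examples with $\theta<1$ are constructed in Lemma \ref{lem:series}.
\end{example}

Throughout, $v$ and $c$ are numbers, possibly depending on $n$, such that
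\begin{equation}\label{eq:standing}
 0<v\le(m+2)^{-(m+1)},\qquad 0<c\le1,\qquad L:=\log(c^2k)\ge4,
\end{equation}
where $k=nv$. For $K\in\N$ and $\delta>0$, let $\HH(K,\delta)$ be the set of functions on $[0,1]$ of the form
\[
 \varphi(t)=\varphi(0)+\sum_{j=1}^Kc_jt^{\delta_j},\qquad
 \varphi(0)\in[0,1],\quad\delta_j\ge\delta,\quad\sum_{j=1}^K|c_j|\le c .
\]
Let $\PP(K,\delta)$ consist of the laws of all series as above for which $\theta=\lim_{u\downarrow0}\vartheta(u)$ exists and
\begin{equation}\label{eq:model}
 \sup_{0<t\le1}|\vartheta(vt)-\varphi(t)|\le k^{-1/2}
 \quad\text{for some }\varphi\in\HH(K,\delta)\text{ with }\varphi(0)=\theta .
\end{equation}
Define
\[
 M=M(K,\delta):=(c^2k)^{1/2-\gamma(K/L,\delta)} .
\]
This is the factor in Theorem \ref{theo:power} for $N=2K$ and $\lambda=L/2$.

Let $n':=n-m$, and let $\xi_t$ be the $\lceil n'vt\rceil$th largest of $X_1,\ldots,X_{n'}$. We use the runs estimators
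\[
 \hat\vartheta(t):=\min\Big(1,\ \frac1{n'vt}\sum_{i=1}^{n'}\Ind{X_i\ge\xi_t>\max_{1\le j\le m}X_{i+j}}\Big),\qquad0<t\le1 .
\]
Let $\hat\varphi$ minimize $\|\hat\vartheta-\varphi\|_\eta$ over $\varphi\in\HH(K,\delta)$, where $\eta=1/(1+\log M)$, and put $\hat\theta:=\hat\varphi(0)$. A minimizer exists because $\HH(K,\delta)$ is compact in this norm: a term whose exponent tends to infinity converges to $0$. The estimator is measurable because $\hat\vartheta$ has only finitely many possible paths.

\begin{theorem}\label{theo:main}
There are constants $C_1=C_1(m,\delta)>0$ and $C_2=C_2(m)$ such that the following holds for all $K\in\N$ and all $n,v,c$ satisfying \eqref{eq:standing}.
\begin{enumerate}
\item[(i)] For every estimator $T=T(X_1,\ldots,X_n)$,
\[
 \sup_{P\in\PP(K,\delta)}P\Big\{|T-\theta|\ge C_1\frac M{\sqrt k}\Big\}\ge\frac14 .
\]
This remains true if the supremum is restricted to series with uniform margins for which the remainder in \eqref{eq:model} vanishes and all $c_j$ are negative.
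\item[(ii)] The estimator $\hat\theta$ satisfies
\[
 \sup_{P\in\PP(K,\delta)}\big(E(\hat\theta-\theta)^2\big)^{1/2}\le C_2\,\frac{M\sqrt{1+\log M}}{\sqrt k}.
\]
\end{enumerate}
\end{theorem}

Thus the lower bound is not avoided by knowing the margins, or by knowing that the bias is monotone. Write $\mathcal R_n:=\inf_T\sup_{P\in\PP(K_n,\delta)}(E(T-\theta)^2)^{1/2}$ for the minimax risk.

\begin{corollary}\label{cor:rates}
Let $m$ and $\delta$ be fixed, and suppose that \eqref{eq:standing} holds with $L\to\infty$.
\begin{enumerate}
\item[(i)] $\mathcal R_n=O(k^{-1/2})$ if and only if $K_n$ is bounded.
\item[(ii)] If $K_n\le L/(4\log L)$, then $\sqrt k\,\mathcal R_n$ lies between constant multiples of $(1+1/\delta)^{2K_n}$ and $\sqrt{K_n}\,(1+1/\delta)^{2K_n}$.
\item[(iii)] $\sqrt k\,\mathcal R_n=(c^2k)^{o(1)}$ if and only if $K_n=o(L)$.
\item[(iv)] If $v$ and $c$ are fixed and $K_n/\log n\to\kappa\in[0,\infty]$, then
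\[
 \mathcal R_n=n^{-\gamma(\kappa,\delta)+o(1)} .
\]
\end{enumerate}
\end{corollary}

For $\delta=1/2$, for instance, the exponent in (iv) decreases strictly from $1/2$ to $1/3$. Balancing the worst-case bias and the variance at a single threshold gives $1/4$.

\begin{remark}\label{rem:blocks}
The lower bound also applies to expansions of the blocks curve. For every block length $r$, the series used in the proof of Theorem \ref{theo:main}(i) satisfy
\[
 \sup_{0<t\le1}\Big|\theta_{n,t}-\frac1r-\Big(1-\frac1r\Big)\vartheta(vt)\Big|\le\frac{rv}2 .
\]
If $r\ge2$ and $rv=o(k^{-1/2})$, they therefore satisfy the $K$-term version of \eqref{eq:oneterm}, with $\theta_n=\theta+(1-\theta)/r$ and a remainder that is uniformly $o(k^{-1/2})$. The lower bound then holds for $\theta_n$ as well, with $C_1/2$ in place of $C_1$.
\end{remark}

The estimator $\hat\theta$ depends on $K$ and $\delta$. Call a set of pairs $(K,\delta)$ a \emph{chain} if the corresponding classes $\HH(K,\delta)$ are totally ordered by inclusion. The pairs with a given $\delta$ form a chain, and so do the pairs with a given $K$.

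\begin{theorem}\label{theo:adapt}
\begin{enumerate}
\item[(i)] Assume \eqref{eq:standing}. For every chain and every $\tau\ge1$ there is a single estimator $T$ such that, for all $(K,\delta)$ in the chain,
\[
 \sup_{P\in\PP(K,\delta)}P\Big\{|T-\theta|>36\,\tau\sqrt L\,\frac{M(K,\delta)}{\sqrt k}\Big\}\le\frac{C_3(m)}{\tau^2}.
\]
\item[(ii)] Fix $v$ and $c$ in the ranges given in \eqref{eq:standing}, and let $0<\delta<\delta'$. For every sufficiently small $\kappa>0$ there are $\kappa'\in(0,\infty)$ and $\varepsilon>0$ such that $\gamma(\kappa,\delta)=\gamma(\kappa',\delta')=:\gamma$ and the following holds. With $K=\lceil\kappa\log n\rceil$ and $K'=\lceil\kappa'\log n\rceil$,
\[
 \inf_T\ \sup_{P\in\PP(K,\delta)\cup\PP(K',\delta')}P\big\{|T-\theta|\ge n^{-\gamma+\varepsilon}\big\}\ge\frac14
\]
for all sufficiently large $n$.
\end{enumerate}
\end{theorem}

In (ii), each of the two classes has minimax risk $n^{-\gamma+o(1)}$, but no estimator attains this rate on both.

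We do not know whether the factor $\sqrt{1+\log M}$ in Theorem \ref{theo:main}(ii) can be dropped. It is bounded for bounded $K$ and is always $O(\sqrt{\log n})$. Note also that our estimators use $m$, $v$ and $c$, and that we have not addressed their computation.

\section{Proofs}\label{sect:proofs}

For $y>0$ let $g(z,y):=\log|(y+z)/(y-z)|$ be the Green function of the right half-plane. For a finite measure $\mu$ on $(0,\infty)$ let
\[
 \Gamma^\mu(z):=\int g(z,y)\,\mu(dy)
\]
be its potential. Given $\kappa$ and $\delta$, define
\[
 \nu(dy):=\frac{dy}{\pi I|\Delta(y)|},\qquad a<y<b .
\]
By \eqref{eq:b}, this measure has mass $4\kappa$. On the plane slit along $(-\infty,-a]$ and $[a,\infty)$, put
\[
 W(z):=\int\log\frac{y+z}{y-z}\,\nu(dy),\qquad W(0)=0,
\]
so that $\re W=\Gamma^\nu$. The substitution $s=y^2$ and the formula for the Stieltjes transform of the arcsine law give $W'(z)=1/(I\Delta(z))$, with the branch $\Delta(0)=a$. Hence $W(1)=\omega:=\omega(\kappa,\delta)$ and $W(a)=1$, and $W'$ has purely imaginary boundary values on $(a,b)$. It follows that
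\begin{equation}\label{eq:W}
 \Gamma^\nu(1)=\omega,\qquad \Gamma^\nu=1\ \text{on }[a,b],\qquad
 W(x\pm i0)=\Gamma^\nu(x)\pm i\pi\nu([a,x])\quad(x\ge a).
\end{equation}
The potential $\Gamma^\nu$ is continuous, and it vanishes on the imaginary axis and at infinity. By the maximum principle, $\Gamma^\nu<1$ in the right half-plane outside $[a,b]$, and at each point of the half-plane $\Gamma^\nu$ is non-decreasing in $b$.

The first lemma shows that $\nu$ maximizes the potential at $1$ among all measures on $[a,\infty)$ with mass at most $4\kappa$ and potential at most $1$. The proof is a duality argument of the kind used in weighted potential theory (Saff and Totik, 1997).

\begin{lemma}\label{lem:dual}
There are $\alpha_1,\alpha_2>0$, depending on $\kappa$ and $\delta$, such that $\omega=4\kappa\alpha_1+\alpha_2$ and every finite measure $\mu$ on $[a,\infty)$ satisfies
\[
 \Gamma^\mu(1)\le\alpha_1\,\mu([a,\infty))+\alpha_2\sup_{[a,b]}\Gamma^\mu .
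\]
\end{lemma}

\begin{proof}
For $w\in\C\setminus[a^2,b^2]$ one has
\[
 R(w):=\Big(\frac{b^2-w}{a^2-w}\Big)^{1/2}=1+\int_{a^2}^{b^2}\frac{\rho(s)}{s-w}\,ds,\qquad
 \rho(s):=\frac1\pi\Big(\frac{b^2-s}{s-a^2}\Big)^{1/2}.
\]
Define a positive measure on $[a,b]$ by
\[
 \sigma(dy):=\frac{2\rho(y^2)}{R(1)(y^2-1)}\,dy,
\]
and put $\Psi:=g(\cdot,1)-\Gamma^\sigma$. In the upper half-plane, $\Psi$ is the real part of an analytic function with derivative
\[
 \frac2{1-z^2}-\frac2{R(1)}\int_{a^2}^{b^2}\frac{\rho(s)\,ds}{(s-1)(s-z^2)}
 =\frac{2R(z^2)}{R(1)(1-z^2)} .
\]
The boundary values of this derivative are purely imaginary on $(a,b)$ and negative on $(b,\infty)$. Moreover, $\Psi$ is continuous on $[a,\infty)$ and tends to $0$ at infinity. So $\Psi$ equals a constant $\alpha_1>0$ on $[a,b]$, and $0<\Psi\le\alpha_1$ on $[a,\infty)$. By the symmetry of $g$,
\[
 \Gamma^\mu(1)=\int\Psi\,d\mu+\int\Gamma^\mu\,d\sigma .
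\]
This gives the inequality with $\alpha_2:=\sigma([a,b])$. For $\mu=\nu$ it gives $\omega=4\kappa\alpha_1+\alpha_2$, by \eqref{eq:W}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:gamma}]
(i) Continuity is clear from \eqref{eq:b} and \eqref{eq:omega}. Apply Lemma \ref{lem:dual} for $\kappa$ to the measure $\nu$ that belongs to another value $\tilde\kappa$. This yields $\omega(\tilde\kappa,\delta)\le4\tilde\kappa\alpha_1+\alpha_2$. The right-hand side is smaller than $\omega(\kappa,\delta)$ if $\tilde\kappa<\kappa$, and smaller than $(\tilde\kappa/\kappa)\,\omega(\kappa,\delta)$ if $\tilde\kappa>\kappa$.

(ii) In terms of Jacobi's functions with modulus $a/b$, \eqref{eq:omega} reads
\[
 1/a=\operatorname{sn}(\omega I)=\operatorname{sn}(I-2\gamma I)=\operatorname{cd}(2\gamma I).
\]
The function $\operatorname{cd}$ decreases strictly from $1$ to $0$ on $[0,I]$. The nome is $q=e^{-\pi J/I}=e^{-4\pi^2\kappa}$, and
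\[
 \operatorname{cd}(2\gamma I)=\frac{\Theta_3(0,q)\,\Theta_2(\pi\gamma,q)}{\Theta_2(0,q)\,\Theta_3(\pi\gamma,q)};
\]
see Olver et al.\ (2010, \S22.2).

(iii) As $q\to0$, the last expression is $\cos(\pi\gamma)+O(q)$, uniformly in $\gamma$. This proves the second expansion. Next, $\omega=\int g(1,y)\,\nu(dy)$ implies
\begin{equation}\label{eq:small}
 4\kappa\,g(1,b)\le\omega\le4\kappa\,g(1,a)=4\kappa\log(1+1/\delta).
\end{equation}
As $\kappa\to0$, the standard relation between the complementary modulus and the complementary nome gives $1-a^2/b^2\sim16e^{-\pi I/J}=16e^{-1/(4\kappa)}$. The first expansion follows.
\end{proof}

The next lemma is the main step towards the upper bound. The Blaschke product that vanishes at all given points may be much too small at $1$. We only require the product to be small at these points, and we show that an optimal product oscillates. This links it to Lemma \ref{lem:dual}.

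\begin{lemma}\label{lem:blaschke}
Let $N,\delta,\lambda,M$ be as in Theorem \ref{theo:power}, and let $y_1,\ldots,y_N\ge a$. There is a product
\[
 G(z)=\prod_{l=1}^d\frac{x_l-z}{x_l+z},\qquad 1\le d\le N,\quad x_l>a,
\]
such that $\max_j|G(y_j)|\le2e^{-\lambda}$ and $G(1)\ge1/(2M)$.
\end{lemma}

\begin{proof}
Put $\epsilon:=2e^{-\lambda}<1/2$. Consider products of $N$ factors with $x_l\in[1,\infty]$, where a factor with $x_l=\infty$ equals $1$. By compactness, among those with $\max_j|G(y_j)|\le\epsilon$ there is one that maximizes $G(1)$. The maximum is positive, since $x_l=y_l$ is admissible. The finite zeros of the maximizer $G$ therefore satisfy $1<x_1\le\cdots\le x_d$, and $d\ge1$ because $\epsilon<1$. Call $y_j$ \emph{active} if $|G(y_j)|=\epsilon$. The constraints at the other points are preserved under small changes of the zeros.

There is an active point to the left of $x_1$. Otherwise a small increase of $x_1$ would decrease $|G|$ at all active points and increase $G(1)$. In particular, $x_1>a$.

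Each interval $[x_l,x_{l+1}]$ also contains an active point. Suppose that one does not. The product of the two corresponding factors is
\[
 \frac{\ell(z)-1}{\ell(z)+1},\qquad \ell(z):=\frac{z+x_lx_{l+1}/z}{x_l+x_{l+1}},
\]
and $\ell>1$ at $z=1$ and at all active points. Replace $\ell(z)$ by $\ell(z)+s(a/z-z)$ with a small $s>0$. This increases $\ell$ at $1$ and decreases it on $[a,\infty)$. The new function is again a positive combination of $z$ and $1/z$, and it is smaller than $1$ at $x_l$. Hence it corresponds to two factors of the same form, with real zeros close to the old ones. The new product is larger at $1$ and smaller in modulus at all active points, which is a contradiction.

Thus the zeros are simple, and there are points
\[
 a\le u_1<x_1<u_2<\cdots<u_d<x_d\qquad\text{with}\qquad G(u_l)=(-1)^{l-1}\epsilon .
\]
Since $G(\infty)=(-1)^d$, for each $w\in(-\epsilon,\epsilon)$ the equation $G=w$ has $d$ distinct roots in $(a,\infty)$. Let $\mu_w$ be their counting measure. These roots are all the zeros of $(G-w)/(1-wG)$, which is a Blaschke product of degree $d$ for the right half-plane. Therefore
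\[
 \Gamma^{\mu_w}=\log|1-wG|-\log|G-w| .
\]
Let $\mu$ be the average of $\mu_w$ with respect to the arcsine law on $(-\epsilon,\epsilon)$. It has mass $d\le N$.

For $x>0$, the average of $\log(1-wG(x))$ is at most $0$ by Jensen's inequality. The average of $\log|y-w|$ equals $\log(\epsilon/2)$ for $|y|\le\epsilon$ and is larger for all other real $y$. Hence $\Gamma^\mu\le\log(2/\epsilon)=\lambda$ on $(0,\infty)$. Lemma \ref{lem:dual} with $\kappa=N/(4\lambda)$ now gives
\[
 \Gamma^\mu(1)\le\alpha_1N+\alpha_2\lambda=\lambda\omega=\log M .
\]
On the other hand, $G(1)>G(u_1)=\epsilon$, and Jensen's inequality applied to $\log(G(1)-w)$ shows that $\Gamma^\mu(1)\ge\log(1-\epsilon)-\log G(1)$. So $G(1)\ge(1-\epsilon)/M$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:power}(i)]
Take $G$ from Lemma \ref{lem:blaschke} for $y_j:=1+2\delta_j$. The rational function $G(z)/(z+2)$ vanishes at infinity and has all its poles in $(-\infty,-1)$. It is therefore the Laplace transform of a real exponential polynomial $\tilde w$, and the transform converges absolutely for $\re z\ge-1$. Define $w$ on $(0,1]$ by $\tilde w(s)=2e^{-s}w(e^{-2s})$. Then
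\begin{equation}\label{eq:mellin}
 \int_0^1w(t)\,t^{(z-1)/2}\,dt=\frac{G(z)}{z+2}.
\end{equation}
The map $\eta\mapsto\log((x_l+\eta)/(x_l-\eta))$ is convex on $[0,1]$ and vanishes at $0$. So for real $y$,
\[
 |G(-\eta+iy)|\le\prod_{l=1}^d\frac{x_l+\eta}{x_l-\eta}\le G(1)^{-\eta}\le(2M)^\eta\le e .
\]
By Plancherel's theorem,
\[
 \int_0^1w^2(t)\,t^{-\eta}\,dt=\frac12\int_0^\infty\tilde w^2(s)e^{2\eta s}\,ds
 =\frac1{4\pi}\int_\R\frac{|G(-\eta+iy)|^2}{(2-\eta)^2+y^2}\,dy\le\frac{e^2}4 .
\]
By \eqref{eq:mellin},
\[
 \int_0^1w(t)\psi(t)\,dt=\psi(0)\frac{G(1)}3+\sum_{j=1}^Nc_j\frac{G(y_j)}{y_j+2}.
\]
The Cauchy--Schwarz inequality yields
\[
 |\psi(0)|\,G(1)\le\frac{3e}2\|\psi\|_\eta+2e^{-\lambda}\sum_{j=1}^N|c_j| .
\]
The assertion follows from $G(1)\ge1/(2M)$ and $3e<9$.
\end{proof}

For the lower bounds we use an analog of the Chebyshev polynomials for the slit half-plane. It is in the spirit of the Faber rational functions of Ganelius; see Rubin et al.\ (2022).

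\begin{lemma}\label{lem:S}
Let $N\in\N$, $\lambda,\delta>0$ and $\kappa=N/(4\lambda)$. The function $S:=\cosh(\lambda(1-W))$ extends analytically to $\re z>-a$ and satisfies
\begin{equation}\label{eq:S}
 1\le S(1)\le e^{\lambda(1-\omega)},\qquad |S(z)|\ge\sinh\big(\lambda(1-\Gamma^\nu(z))\big)\quad(\re z\ge0).
\end{equation}
It has exactly $N$ zeros in $\re z\ge0$. They are simple and lie in $(a,b)$. If they are ordered as $x_1<\cdots<x_N$, then the $S'(x_j)$ alternate in sign, and
\begin{equation}\label{eq:res}
 \sum_{j=1}^N\frac1{(x_j^2-1)|S'(x_j)|}\le\frac a{a^2-1}.
\end{equation}
\end{lemma}

\begin{proof}
The measure $\lambda\nu$ has integer mass $N$. By \eqref{eq:W}, the boundary values of $S$ from above and below therefore agree on $[a,\infty)$. They equal $\cos(\pi\lambda\nu([a,x]))$ on $[a,b]$ and $(-1)^N\cosh(\lambda(1-\Gamma^\nu(x)))$ on $[b,\infty)$. Morera's theorem gives the extension. The bounds \eqref{eq:S} follow from $W(1)=\omega$ and $|\cosh\zeta|\ge|\sinh\re\zeta|$.

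By \eqref{eq:S}, all zeros with $\re z\ge0$ lie in $[a,b]$. They are thus the points with $\lambda\nu([a,x_j])=j-1/2$, and
\[
 S'(x_j)=\frac{(-1)^j\lambda}{I|\Delta(x_j)|}.
\]
Since $|\Delta(x)|\le x$ on $[a,b]$, the sum in \eqref{eq:res} is at most
\[
 \frac I\lambda\,\frac{a^2}{a^2-1}\sum_{j=1}^N\frac1{x_j}.
\]
Compare $1/x_j$ with the integral of $1/y$ over the interval of $\lambda\nu$-mass $1/2$ immediately to the left of $x_j$. This gives
\[
 \sum_{j=1}^N\frac1{x_j}\le2\lambda\int\frac{\nu(dy)}y=\lambda W'(0)=\frac\lambda{Ia},
\]
and \eqref{eq:res} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:power}(ii)]
With $S$ from Lemma \ref{lem:S}, define
\begin{equation}\label{eq:psiS}
 \psi_S(t):=\frac1{2S(1)}+\sum_{x>0:\,S(x)=0}\frac{t^{(x-1)/2}}{(x^2-1)S'(x)} .
\end{equation}
By \eqref{eq:S}, $1/S$ is bounded on the imaginary axis and near infinity in the right half-plane. Closing the contour to the right, the residue theorem shows that for $0<t\le1$
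\[
 \psi_S(t)=\frac1{2\pi i}\int_{-i\infty}^{i\infty}\frac{t^{(z-1)/2}}{(1-z^2)S(z)}\,dz .
\]
With $t=e^{-2s}$, Plancherel's theorem gives
\begin{equation}\label{eq:psiSnorm}
 \|\psi_S\|_0^2\le\frac1\pi\int_\R\frac{dy}{(1+y^2)^2|S(iy)|^2}\le\frac1{2\inf_{y\in\R}|S(iy)|^2}.
\end{equation}
Since $|S(iy)|\ge\sinh\lambda$, we obtain $\|\psi_S\|_0\le2e^{-\lambda}$. The other assertions follow from Lemma \ref{lem:S}.
\end{proof}

We turn to the time series. From now on, $C$ denotes constants that depend only on $m$. Note that \eqref{eq:standing} implies $n\ge2m$.

\begin{lemma}\label{lem:runs}
If $P\in\PP(K,\delta)$ and $\varphi$ is as in \eqref{eq:model}, then $E\|\hat\vartheta-\varphi\|_\eta^2\le C/(\eta k)$ for all $0<\eta\le1$.
\end{lemma}

\begin{proof}
By \eqref{eq:model}, it suffices to show that $E(\hat\vartheta(t)-\vartheta(u))^2\le C/(n'u)$ for $u=vt$. This is trivial if $n'u\le1$, so let $n'u>1$. Put
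\[
 A(x):=\sum_{i=1}^{n'}\Ind{U_i\le x<\min_{1\le j\le m}U_{i+j}},\qquad B(x):=\sum_{i=1}^{n'}\Ind{U_i\le x},
\]
and let $V$ be the $\lceil n'u\rceil$th smallest of $U_1,\ldots,U_{n'}$. Almost surely, $\hat\vartheta(t)=\min(1,A(V)/(n'u))$.

Observations more than $m$ steps apart are independent with a continuous law. So almost surely no value occurs more than $m+1$ times, and $|B(V)-n'u|\le m+1$. The $i$th summands of $A(V)$ and $A(u)$ can differ only if one of $U_i,\ldots,U_{i+m}$ lies in $(u\wedge V,u\vee V]$. Hence $|A(V)-A(u)|\le(m+1)|B(V)-B(u)|+m$, and
\[
 n'u\,|\hat\vartheta(t)-\vartheta(u)|\le|A(u)-EA(u)|+(m+1)|B(u)-EB(u)|+C .
\]
Both $A(u)$ and $B(u)$ are sums of $2m$-dependent indicators with means at most $u$. Their variances are therefore at most $(4m+1)n'u$, and the claim follows.
\end{proof}

The next lemma realizes a prescribed curve exactly. Put $p:=1/(m+2)$ and $\theta_*:=1-p/3$.

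\begin{lemma}\label{lem:series}
For each continuous function $h$ on $[0,1]$ with $|h-\theta_*|\le p/12$ there is a stationary $m$-dependent series with uniform margins and law $P_h$ such that
\begin{equation}\label{eq:curve}
 \vartheta(vt)=\frac1t\int_0^th(s)\,ds,\qquad0<t\le1 .
\end{equation}
In particular, $\theta=h(0)$. There is a constant $c_m>0$ such that, for any two such functions with $\|h_1-h_0\|_0\le c_mk^{-1/2}$ and every estimator $T$,
\begin{equation}\label{eq:twopoint}
 \max_{i=0,1}P_{h_i}\Big\{|T-h_i(0)|\ge\frac{|h_1(0)-h_0(0)|}2\Big\}\ge\frac14 .
\end{equation}
\end{lemma}

\begin{proof}
Let $Z_i$, $i\in\Z$, be independent marks with the following common law. Each of the $m+1$ symbols $-1,1,2,\ldots,m$ has probability $p$. Marks $(\mathrm d,x)$ and $(\mathrm s,x)$ with $0<x\le v$ occur with the densities
\[
 f_{\mathrm d}(x):=p^{-m-1}\big(1-h(x/v)\big),\qquad f_{\mathrm s}(x):=p^{-m}-2f_{\mathrm d}(x).
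\]
Both densities are at least $p^{-m}/6$, and their sum is at most $3p^{-m}/4$. The remaining probability is given to a blank symbol. It is at least $p/4$, because $v\le p^{m+1}$.

Set $U_i:=x$ if $(Z_i,\ldots,Z_{i+m})$ is one of the words
\[
 \big((\mathrm s,x),1,\ldots,m\big),\qquad\big((\mathrm d,x),1,\ldots,m\big),\qquad\big(-1,(\mathrm d,x),1,\ldots,m-1\big).
\]
Otherwise let $U_i$ be an independent uniform variable on $(v,1)$. Put $X_i:=1-U_i$. This series is stationary and $m$-dependent. On $(0,v]$, the variable $U_i$ has density $p^m(f_{\mathrm s}+2f_{\mathrm d})=1$, so it is uniform on $(0,1)$.

Suppose that $U_0\le v$ and $U_j\le v$ for some $1\le j\le m$. The first mark of the word starting at $j$ must then occur in a later position of the word starting at $0$. This forces $j=1$ and
\[
 (Z_0,\ldots,Z_{m+1})=\big(-1,(\mathrm d,x),1,\ldots,m\big)
\]
for some $x$. Conversely, this pattern gives $U_0=U_1=x$, and it has density $p^{m+1}f_{\mathrm d}(x)=1-h(x/v)$. Hence $u\vartheta(u)=u-\int_0^u(1-h(x/v))\,dx$ for $u\le v$, which is \eqref{eq:curve}.

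By the lower bounds on the densities and on the probability of a blank, the $\chi^2$-divergence between the laws of one mark under $h_1$ and $h_0$ is at most $Cv\|h_1-h_0\|_0^2$. The sample is a fixed function of $n+m\le2n$ marks and of auxiliary uniform variables. So the $\chi^2$-divergence between the two laws of the sample is at most $\exp(2Cc_m^2)-1$, which is at most $1$ for small $c_m$. Their total variation distance is then at most $1/2$. The complements of the two events in \eqref{eq:twopoint} are disjoint, so their probabilities under $P_{h_0}$ and $P_{h_1}$, respectively, sum to at most $3/2$. This proves \eqref{eq:twopoint}.
\end{proof}

If $h$ is a power sum, then \eqref{eq:curve} is a power sum with the same exponents and the same constant term, and the coefficient of $t^{\delta_j}$ is divided by $1+\delta_j$. We can now pass from Theorem \ref{theo:power} to risk bounds in the usual way (cf.\ Donoho and Liu, 1991).

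\begin{proof}[Proof of Theorem \ref{theo:main}]
Let $N=2K$ and $\lambda=L/2$, so that $ce^{-\lambda}=k^{-1/2}$.

(i) Write the function in Theorem \ref{theo:power}(ii) as $\psi=\psi(0)+\psi_+-\psi_-$, where each of $\psi_+$ and $\psi_-$ is a sum of $K$ powers with positive coefficients. Put
\[
 h_0:=\theta_*-\alpha c\,\psi_+,\qquad h_1:=\theta_*+\alpha c\,\psi(0)-\alpha c\,\psi_- .
\]
Here $\alpha=\alpha(m,\delta)>0$ is chosen such that $\alpha\big(1/2+a/(a^2-1)\big)\le p/12$ and $2\alpha\le c_m$. Then Lemma \ref{lem:series} applies to $h_0$ and $h_1$. Both laws belong to $\PP(K,\delta)$, with negative coefficients and no remainder. Moreover,
\[
 \|h_1-h_0\|_0=\alpha c\|\psi\|_0\le c_mk^{-1/2},\qquad h_1(0)-h_0(0)\ge\frac\alpha2Mk^{-1/2}.
\]
Now \eqref{eq:twopoint} gives the assertion with $C_1=\alpha/4$.

(ii) Let $\varphi$ be as in \eqref{eq:model}. The difference $\hat\varphi-\varphi$ has the form \eqref{eq:psi}, with $\sum_j|c_j|\le2c$. By the definition of $\hat\varphi$, its norm is at most $2\|\hat\vartheta-\varphi\|_\eta$. Theorem \ref{theo:power}(i) yields
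\[
 |\hat\theta-\theta|\le18M\big(\|\hat\vartheta-\varphi\|_\eta+k^{-1/2}\big),
\]
and Lemma \ref{lem:runs} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rates}]
By Theorem \ref{theo:main},
\[
 \frac{C_1}2M\le\sqrt k\,\mathcal R_n\le C_2M\sqrt{1+\log M},\qquad\log M=\frac L2\,\omega(K_n/L,\delta).
\]
If $K_n\le L/(4\log L)$, Proposition \ref{prop:gamma}(iii) gives $\log M=2K_n\log(1+1/\delta)+O(K_n/L)$. This proves (ii) and the sufficiency in (i). Since $M$ increases with $K$, it also shows that $M\to\infty$ along every subsequence on which $K_n\to\infty$, which proves the necessity in (i). Assertions (iii) and (iv) hold because $\omega(\cdot,\delta)$ is continuous on $[0,\infty]$ and vanishes only at $0$.
\end{proof}

\begin{proof}[Proof of Remark \ref{rem:blocks}]
For a series from Lemma \ref{lem:series} and $u=vt$, let
\[
 Y:=\sum_{i=1}^{r-1}\Ind{U_i\le u<U_{i+1}}+\Ind{U_r\le u}.
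\]
Then $P\{Y>0\}=ru\,\theta_{n,t}$. By the proof of that lemma, two exceedances at distance at most $m$ are adjacent. Hence $EY=(r-1)u\vartheta(u)+u$, and two summands can both equal $1$ only if they are more than $m$ steps apart. For each such pair this has probability at most $u^2$. Bonferroni's inequalities give $0\le EY-P\{Y>0\}\le r^2u^2/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:adapt}]
(i) Let $\eta:=1/(1+L/2)$. Since $\log M\le L/2$, this value is admissible in Theorem \ref{theo:power}(i) for all $(K,\delta)$. Consider the ball
\[
 \mathcal B:=\big\{\varphi:\ \|\hat\vartheta-\varphi\|_\eta\le\tau\sqrt{L/k}\big\}.
\]
The non-empty sets $\mathcal B\cap\HH(K,\delta)$ with $(K,\delta)$ in the chain are compact and nested, so they have a common element $\tilde\varphi$. Put $T:=\tilde\varphi(0)$, or $T:=0$ if all the sets are empty.

Let $P\in\PP(K,\delta)$ and let $\varphi$ be as in \eqref{eq:model}. By Lemma \ref{lem:runs} and Markov's inequality, $\varphi\in\mathcal B$ with probability at least $1-C/\tau^2$. On this event, both $\varphi$ and $\tilde\varphi$ lie in $\mathcal B\cap\HH(K,\delta)$. Theorem \ref{theo:power}(i) then gives $|T-\theta|\le18M(\tau\sqrt L+1)k^{-1/2}$.

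(ii) Let $a':=1+2\delta'$. As $\kappa\to0$, we have $b(\kappa,\delta)\to a$, and $\omega(\kappa,\delta)\to0$ by \eqref{eq:small}. So for all small $\kappa$,
\[
 b(\kappa,\delta)<a'\qquad\text{and}\qquad\omega(\kappa,\delta)<\omega(\infty,\delta').
\]
By continuity there is $\kappa'\in(0,\infty)$ with $\omega(\kappa',\delta')=\omega(\kappa,\delta)=1-2\gamma$. Let $\nu$ and $\nu'$ be the measures that belong to $(\kappa,\delta)$ and $(\kappa',\delta')$. Their supports are disjoint, and for some $\beta>0$
\begin{equation}\label{eq:slack}
 \Gamma^{\nu}\le1-\beta\ \text{ on }[a',\infty),\qquad \Gamma^{\nu'}\le1-\beta\ \text{ on }[1,b(\kappa,\delta)].
\end{equation}

Put $s:=\beta/4$ and $\lambda:=(1+s)(\log n)/4$. Let $S_1$ and $S_2$ be the functions of Lemma \ref{lem:S} for $(K,\lambda,\delta)$ and $(K',\lambda,\delta')$, and let $\omega_1,\omega_2$ be the corresponding values of $\omega$. The parameters $K/(4\lambda)$ and $K'/(4\lambda)$ converge to $\kappa/(1+s)$ and $\kappa'/(1+s)$. By Proposition \ref{prop:gamma}(i),
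\begin{equation}\label{eq:gain}
 \lim_{n\to\infty}(1+s)\,\omega_i>1-2\gamma,\qquad i=1,2 .
\end{equation}
For large $n$, the intervals that belong to $S_1$ and $S_2$ are contained in the supports of $\nu$ and $\nu'$. Their potentials therefore also satisfy \eqref{eq:slack}. By \eqref{eq:S}, we have $|S_1|\ge\sinh(\beta\lambda)$ at the zeros of $S_2$, and $|S_2|\ge\sinh(\beta\lambda)$ at $1$ and at the zeros of $S_1$.

The product $S:=S_1S_2$ has simple zeros. Define $\psi_S$ by \eqref{eq:psiS}; the derivation of \eqref{eq:psiSnorm} applies without change. By \eqref{eq:res} and the preceding bounds, the absolute values of all coefficients of $\psi_S$, including the constant term, sum to $O(n^{-\beta/4})$. By \eqref{eq:S} and \eqref{eq:psiSnorm},
\[
 \|\psi_S\|_0=O\big(n^{-(1+s)/2}\big),\qquad
 \psi_S(0)\ge\tfrac12\,n^{-(1+s)/2+(1+s)(\omega_1+\omega_2)/4}.
\]
For a small constant $\alpha>0$, write $\alpha n^{s/2}\psi_S=f_0+f_1+f_2$. Here $f_0$ is the constant term, $f_1$ collects the $K$ terms from the zeros of $S_1$, and $f_2$ collects the $K'$ terms from the zeros of $S_2$. Put
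\[
 h_0:=\theta_*-f_1,\qquad h_1:=\theta_*+f_0+f_2 .
\]
The coefficients of $f_0,f_1,f_2$ have absolute sum $O(n^{-\beta/8})$. So for large $n$, Lemma \ref{lem:series} yields laws $P_{h_0}\in\PP(K,\delta)$ and $P_{h_1}\in\PP(K',\delta')$. If $\alpha$ is small enough, then $\|h_1-h_0\|_0\le c_mk^{-1/2}$. Finally, by \eqref{eq:gain} there is $\varepsilon>0$ such that
\[
 h_1(0)-h_0(0)=f_0\ge\frac\alpha2\,n^{-1/2+(1+s)(\omega_1+\omega_2)/4}\ge2n^{-\gamma+\varepsilon}
\]
for large $n$. The assertion follows from \eqref{eq:twopoint}.
\end{proof}

\section*{References}

\refitem Akhiezer, N.I. (1990). \emph{Elements of the Theory of Elliptic Functions}. American Mathematical Society.

\refitem Beckermann, B., and Townsend, A. (2017). On the singular values of matrices with displacement structure. \emph{SIAM J.\ Matrix Anal.\ Appl.} \textbf{38}, 1227--1248.

\refitem Berghaus, B., and B\"ucher, A. (2018). Weak convergence of a pseudo maximum likelihood estimator for the extremal index. \emph{Ann.\ Statist.} \textbf{46}, 2307--2335.

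\refitem Borwein, P., and Erd\'elyi, T. (1995). \emph{Polynomials and Polynomial Inequalities}. Springer.

\refitem Brown, H.J., and Grabovsky, Y. (2024). On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178.

\refitem Demanet, L., and Townsend, A. (2019). Stable extrapolation of analytic functions. \emph{Found.\ Comput.\ Math.} \textbf{19}, 297--331.

\refitem Donoho, D.L., and Liu, R.C. (1991). Geometrizing rates of convergence, II. \emph{Ann.\ Statist.} \textbf{19}, 633--667.

\refitem Drees, H. (2001). Minimax risk bounds in extreme value theory. \emph{Ann.\ Statist.} \textbf{29}, 266--294.

\refitem Drees, H. (2011). Bias correction for estimators of the extremal index. arXiv:1107.0935.

\refitem Feuerverger, A., and Hall, P. (1999). Estimating a tail exponent by modelling departure from a Pareto distribution. \emph{Ann.\ Statist.} \textbf{27}, 760--781.

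\refitem Gomes, M.I., Hall, A., and Miranda, M.C. (2008). Subsampling techniques and the jackknife methodology in the estimation of the extremal index. \emph{Comput.\ Statist.\ Data Anal.} \textbf{52}, 2022--2041.

\refitem Hall, P., and Welsh, A.H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. \emph{Ann.\ Statist.} \textbf{12}, 1079--1084.

\refitem Hsing, T. (1993). Extremal index estimation for a weakly dependent stationary sequence. \emph{Ann.\ Statist.} \textbf{21}, 2043--2071.

\refitem Newell, G.F. (1964). Asymptotic extremes for $m$-dependent random variables. \emph{Ann.\ Math.\ Statist.} \textbf{35}, 1322--1325.

\refitem Olver, F.W.J., Lozier, D.W., Boisvert, R.F., and Clark, C.W., eds.\ (2010). \emph{NIST Handbook of Mathematical Functions}. Cambridge University Press.

\refitem Robert, C.Y., Segers, J., and Ferro, C.A.T. (2009). A sliding blocks estimator for the extremal index. \emph{Electron.\ J.\ Stat.} \textbf{3}, 993--1020.

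\refitem Rubin, D., Townsend, A., and Wilber, H. (2022). Bounding Zolotarev numbers using Faber rational functions. \emph{Constr.\ Approx.} \textbf{56}, 207--232.

\refitem Saff, E.B., and Totik, V. (1997). \emph{Logarithmic Potentials with External Fields}. Springer.

\refitem Shanks, D. (1955). Non-linear transformations of divergent and slowly convergent sequences. \emph{J.\ Math.\ and Phys.} \textbf{34}, 1--42.

\refitem Sun, J., and Samorodnitsky, G. (2019). Multiple thresholds in extremal parameter estimation. \emph{Extremes} \textbf{22}, 317--341.

\refitem Weissman, I., and Novak, S.Yu. (1998). On blocks and runs estimators of the extremal index. \emph{J.\ Statist.\ Plann.\ Inference} \textbf{66}, 281--288.

\refitem Zhou, Z. (2026). Honest confidence sets for the tail index under second-order bias of unknown exponent. arXiv:2612.08077.

\end{document}
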